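# Branching with Semidefinite Relaxations on Dense Random Formulas: The Order of the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Klerk, van Maaren and Warners proposed pruning a branching tree for SAT by computing their semidefinite *gap* at every node. We determine, up to a constant factor in the exponent, how small such a tree can be for a random $k$-CNF formula. Let $k\ge3$ be fixed, let the clause density $\Delta$ lie between a large constant and $(n/\ln^2n)^{k-2}$, and put $\lambda=\Delta^{-1/(k-2)}$. With high probability, the smallest tree that branches on variables has $2^{\Theta(\lambda n/\ln\Delta)}$ leaves. The upper bound needs no relaxation, and improves the exponent of Beame, Karp, Pitassi and Saks by a factor $\ln\Delta$. The lower bound holds even if each node may use all quadratic clause models, and sum-of-squares relaxations of degree up to a small constant times $\lambda^2n/\ln\Delta$. A degree larger by a polylogarithmic factor is known to refute the formula at the root. If clause learning is also allowed, we prove the weaker lower bound $2^{\Omega(\lambda^2n/\ln^2\Delta)}$.

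**Key words:** satisfiability problem, semidefinite programming, branching tree, random formula, sum of squares.

## 1. Introduction

A relaxation of the satisfiability problem becomes a complete algorithm when it is combined with branching. De Klerk, van Maaren and Warners [9] derived a semidefinite relaxation from elliptic approximations of clauses, and called its value the *gap*. It refutes every unsatisfiable 2-CNF formula, as well as the pigeonhole formulas, but no formula whose clauses all have length at least three. Since branching creates 2-clauses, they suggested computing the gap throughout a branching tree [9, Section 7.2]. Semidefinite relaxations have since been used in enumerative algorithms for SAT and MAX-SAT [3, 18]. We ask how much smaller the tree becomes on a random formula, if the relaxations cost nothing and the branching variables are chosen optimally.

Consider a random $k$-CNF formula with $n$ variables and about $\Delta n$ clauses, and put $\lambda=\Delta^{-1/(k-2)}$. Branching and relaxation have each been studied on their own. Beame, Karp, Pitassi and Saks [6] showed that the DPLL algorithm refutes the formula in time $2^{O(\lambda n)}n^{O(1)}$. Ben-Sasson and Galesi [7] showed that it needs trees of size $\exp\Omega(n\Delta^{-(1+\eta)/(k-2-\eta)})$, for each fixed $0<\eta<1/2$. The sum-of-squares hierarchy needs degree $\Omega(\lambda^2n/\ln\Delta)$, by the work of Grigoriev [11], Schoenebeck [17] and Kothari, Mori, O'Donnell and Witmer [13]. It succeeds at degree $\lambda^2n$ up to polylogarithmic factors [2, 16]; see [13, Theorem 1.4].

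The usual ways of bounding a combination of the two go through the degree. One either conditions a feasible solution along a branch, losing degree at every step (see, e.g., [19, Proposition 74]), or applies a size-degree trade-off [5]. The resulting exponents are at most of the order of the degree, which is far below $\lambda n$. This leaves room for a trade-off in which stronger relaxations give steadily smaller exponents.

We show that there is no such trade-off up to degree $c\lambda^2n/\ln\Delta$, where $c>0$ depends on $k$. For densities between a large constant and $(n/\ln^2n)^{k-2}$, the smallest tree has
$$2^{\Theta(\lambda n/\ln\Delta)}$$
leaves with high probability. This holds whether the leaves are closed by empty clauses, by the gap, by arbitrary quadratic clause models, or by sum-of-squares relaxations up to that degree. Thus these relaxations can change the exponent by at most a constant factor. A good branching rule gains more: it improves the bound of [6] by the factor $\ln\Delta$. As far as we know, the order of the exponent had not been determined even for plain DPLL.

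After fixing notation, we describe the relaxations in Section 2 and prove the upper bound in Section 3. In Section 4 we construct a family of partial assignments, and in Section 5 we show that the relaxations refute none of them. The lower bounds follow in Section 6. We end with some open questions.

### 1.1. RANDOM FORMULAS

Let $V$ be a set of $n$ variables with values in $\{-1,1\}$, where $1$ stands for true. A clause $C$ has variable set $V(C)$, length $|C|$ and sign vector $a_C\in\{-1,0,1\}^V$. Its literal on variable $i$ is true if $a_{Ci}x_i=1$. A formula is a set of clauses.

For a set $S$ of clauses, $V(S)$ is the set of its variables, and $\operatorname{odd}(S)$ is the set of variables occurring in an odd number of its clauses. For $U\subseteq V$, let $\Phi[U]$ be the set of clauses $C\in\Phi$ with $V(C)\subseteq U$.

Throughout, $k\ge3$ is fixed, and $\Phi$ contains each clause of length $k$ independently with probability
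$$p=\frac{\Delta n}{2^k\binom nk},\qquad\text{where}\quad \Delta_0\le\Delta=\Delta(n)\le\Big(\frac{n}{\ln^2n}\Big)^{k-2}.\tag{1}$$
Here $\Delta_0$ is a sufficiently large constant. All constants depend on $k$ only, $n$ is assumed large, and *whp* means with probability tending to one. We put
$$\lambda=\Delta^{-1/(k-2)},\qquad \kappa=\frac{\lambda n}{\ln\Delta}.$$
By (1), $\lambda n\ge\ln^2n$ and $\kappa\ge(\ln n)/k$.

### 1.2. BRANCHING TREES

For a partial assignment $\pi$, let $|\pi|$ be the number of assigned variables. The formula $\Phi|\pi$ is obtained by deleting the satisfied clauses and the false literals.

A *branching tree* is a binary tree in which every internal node selects a free variable, and its two children give that variable its two values. Each node thus carries a partial assignment. Unit resolution is the special case in which one child immediately contains the empty clause.

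We write $\operatorname{size}(\Phi)$ for the least number of leaves of a tree in which $\Phi|\pi$ contains the empty clause at every leaf $\pi$.

## 2. Relaxations at the Nodes

### 2.1. THE GAP AND GENERAL QUADRATIC CLAUSE MODELS

By [9, Section 4], $\operatorname{gap}(\Psi)$ is zero if the system
$$a_C^TYa_C-2a_C^Ty\le|C|(|C|-2)\quad(C\in\Psi),\qquad \operatorname{diag}(Y)=\mathbf 1,\qquad Y\succeq yy^T\tag{2}$$
is feasible, and infinite otherwise. We also set it to infinity if $\Psi$ contains the empty clause. Let $\operatorname{size}_{\rm gap}(\Phi)$ be the least number of leaves of a tree with $\operatorname{gap}(\Phi|\pi)=\infty$ at every leaf.

Following [9, Section 8.2], a *quadratic model* of a clause is a polynomial of degree at most two that is nonpositive at every assignment satisfying the clause. We allow it to involve variables outside the clause.

DEFINITION 2.1. A formula $\Psi$ is *quadratically feasible* if there is a probability distribution on assignments such that $\mathbb E\,g\le0$ for every quadratic model $g$ of every clause of $\Psi$.

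The polynomial $(a_C^Tx-1)^2-(|C|-1)^2$ is a quadratic model of $C$, and the constant $1$ is a model of the empty clause. Taking $Y=\mathbb E\,xx^T$ and $y=\mathbb E\,x$, we see that a quadratically feasible formula has gap zero. The same solution satisfies the Karloff–Zwick constraints [12] and all triangle inequalities.

### 2.2. SUM-OF-SQUARES RELAXATIONS

From now on polynomials are reduced by $x_i^2=1$. The polynomial
$$\varphi_C=\prod_{i\in V(C)}\frac{1-a_{Ci}x_i}{2}$$
is the indicator that $C$ is false.

DEFINITION 2.2. Let $d\ge k$. A formula $\Psi$ with clauses of length at most $k$ is *feasible at level $d$* if there is a linear functional $L$ on the polynomials of degree at most $2d$ such that

1. $L(1)=1$;
2. $L(g^2)\ge0$ whenever $\deg g\le d$;
3. $L(\varphi_Ch)=0$ whenever $C\in\Psi$ and $\deg h\le2d-|C|$.

This is the sum-of-squares relaxation of degree $2d$.

DEFINITION 2.3. Let $d\ge0$ be an integer. A partial assignment $\pi$ is *$d$-refuted* if $\Phi|\pi$ is not quadratically feasible, or if $d\ge k$ and $\Phi|\pi$ is not feasible at level $d$. The least number of leaves of a tree whose leaves are all $d$-refuted is denoted by $\operatorname{size}_d(\Phi)$.

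By the above,
$$\operatorname{size}_d(\Phi)\le\operatorname{size}_{\rm gap}(\Phi)\le\operatorname{size}(\Phi).\tag{3}$$

LEMMA 2.1. *If $\rho$ extends $\pi$ and is not $d$-refuted, then $\pi$ is not $d$-refuted.*

*Proof.* Extend the distribution for $\Phi|\rho$ by the values of $\rho$. Substituting these values turns a quadratic model of a clause of $\Phi|\pi$ into either a polynomial that is nonpositive at all assignments or a model of a clause of $\Phi|\rho$. So $\Phi|\pi$ is quadratically feasible. Similarly, if $L$ is a functional for $\Phi|\rho$, then $g\mapsto L(g|\rho)$ is one for $\Phi|\pi$. □

## 3. Small Trees Without Relaxations

### 3.1. A LOOK-AHEAD RULE

The *score* of a literal is the number of variables, including its own, that are assigned when it is made true and unit resolution is run to completion. The score is infinite if the empty clause appears. We use the following rule, which is of the kind found in look-ahead solvers [14].

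1. If $\Phi|\pi$ contains the empty clause, stop.
2. Otherwise, if it contains a unit clause, branch on the variable of that clause.
3. Otherwise make a *decision*: branch on a variable for which the smaller of its two scores is as large as possible.

Fix a constant $M$ with $2^{-k}(M/k)^{k-2}\ge18$, and take $\Delta_0$ so large that $M\lambda\le1/3$. Since $p\ge2^{-k}\Delta n^{1-k}$, we have for $t\ge k-2$
$$p\binom t{k-2}\ge\frac{18}{n}\Big(\frac t{M\lambda n}\Big)^{k-2}.\tag{4}$$

As in [6], the search ends when the 2-clauses become contradictory.

LEMMA 3.1. *Whp, for every $\pi$ with $|\pi|\ge M\lambda n$, the clauses of length at most two in $\Phi|\pi$ form an unsatisfiable formula.*

*Proof.* Fix a set $T$ of $t=\lceil M\lambda n\rceil$ variables and a full assignment $x$. There are $\binom t{k-2}\binom{n-t}2$ possible clauses that are false at $x$ and have exactly two variables outside $T$. By (4) and $\binom{n-t}2\ge n^2/9$, the probability that $\Phi$ contains none of them is at most $e^{-2n}$. So whp such a clause exists for each of the at most $4^n$ pairs $(T,x)$. Apply this with $T$ inside the domain of $\pi$ and with $x$ any completion of $\pi$. □

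### 3.2. LONG IMPLICATION CHAINS

In the earlier part of the search a typical literal has a small score. However, there are many more free variables than decisions to be made, so the rule can always select an exceptional one.

Let $J=\lceil\log_2\ln\Delta\rceil$. For $1\le j\le J$, we say that $\pi$ is in *stage $j$* if
$$2^{-j}M\lambda n\le|\pi|<2^{1-j}M\lambda n.$$

LEMMA 3.2. *Whp, for every $1\le j\le J$ and every $\pi$ in stage $j$, some free variable has both scores at least $(\log_2\Delta)/(4k^2j)$.*

*Proof.* Fix $j$ and $\pi$, and put $\beta=2^{-j(k-2)}\le1/2$. Note that $|\pi|\ge M\kappa/2\ge k$. By (4), a given 2-clause on the free variables is absent from $\Phi|\pi$ with probability at most $e^{-18\beta/n}$. These events are independent for different 2-clauses.

Let $h\ge0$ be the largest integer with $(\beta/2)^{2h}\ge\sqrt\lambda$. Then
$$h+1>\frac{\log_2\Delta}{4(k-2)(j(k-2)+1)}\ge\frac{\log_2\Delta}{4k^2j}.$$
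It suffices to find a variable $x$ with implication chains
$$x\to z_1\to\dots\to z_h,\qquad \neg x\to z_1'\to\dots\to z_h'$$
on distinct variables.

Put $b_i=(\beta/2)^in/16$ for $0\le i\le2h$, so that $b_i\ge\sqrt\lambda\,n/16\ge1$. Choose $\lceil b_0\rceil$ free variables as candidates for $x$, and place the other free variables in a pool. Rounds $1,\dots,h$ build the first chain of each candidate, and rounds $h+1,\dots,2h$ build the second.

In round $i$ we treat the surviving candidates in turn. If the current chain of a candidate ends in the literal $u$, we inspect the clauses $\neg u\vee z$ for all variables $z$ in the pool. If one is present, we append one such $z$ and remove it from the pool. The round ends once $\lceil b_i\rceil$ candidates have been extended, and only these survive.

At most $2\sum_ib_i\le n/6$ variables are ever used, so the pool always has at least $n/4$ members. No clause is inspected twice, because each literal serves as an end at most once and its variable is then no longer in the pool. Hence, conditionally on the past, each attempt succeeds with probability at least $1-e^{-4\beta}\ge\beta$. As $\beta b_{i-1}=2b_i$, Chernoff's bound shows that round $i$ fails with probability at most
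$$e^{-b_i/4}\le e^{-\sqrt\lambda\,n/64}.$$

There are at most $n$ rounds. The number of assignments with $|\pi|\le M\lambda n$ is at most $(2e/(M\lambda))^{M\lambda n}$, which is below $e^{\sqrt\lambda\,n/128}$ if $\Delta_0$ is large. Since $\sqrt\lambda\,n\ge\sqrt n$, a union bound completes the proof. □

THEOREM 3.1. *Under assumption (1), whp the look-ahead rule refutes $\Phi$ in time $2^{O(\kappa)}$. In particular, $\operatorname{size}(\Phi)\le2^{O(\kappa)}$.*

*Proof.* Assume the conclusions of the two lemmas. By the first, $\Phi$ is unsatisfiable, so every leaf contains the empty clause. We count the decisions on a path.

At most $M\kappa+1$ of them are made while $|\pi|<2^{-J}M\lambda n$. By Lemma 3.2, at most
$$1+2^{-j}M\lambda n\cdot\frac{4k^2j}{\log_2\Delta}$$
are made in stage $j$. At a decision with $|\pi|\ge M\lambda n$, the 2-clauses are unsatisfiable. By [4], some variable $x$ then has implication chains from $x$ to $\neg x$ and back. Both its scores are infinite, so this decision is the last on the path.

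Since $\sum_jj2^{-j}=2$, a path has at most $N=(1+8k^2)M\kappa+J+2=O(\kappa)$ decisions. The tree consists of at most $2^{N+1}$ runs of unit resolution, each contributing at most $n+1$ leaves. The work per node is polynomial, and polynomial factors are absorbed because $\kappa\ge(\ln n)/k$. □

For $k=3$, this gives a DPLL algorithm that runs in polynomial time on $n^2/\ln^2n$ random clauses. The bound of [6] requires order $n^2/\ln n$ clauses for this.

## 4. A Closure for Sets of Variables

For the lower bound we answer each decision by assigning some further variables, so that no structure useful to a relaxation remains. Closures of this kind are a standard tool in proof complexity (see, e.g., [1]). The difficulty here is that we must allow about $\lambda n/\ln\Delta$ decisions, whereas the expansion needed for sum-of-squares solutions is available only for sets of about $\lambda^2n$ clauses. We therefore bound the total effect of many small nonexpanding sets.

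Let $\varepsilon>0$ be a sufficiently small constant, and put
$$\theta=\varepsilon\lambda,\qquad \tau=\theta n,\qquad r=\theta^2n,\qquad \ell=\ln(1/\theta),\qquad q=\tau/\ell .$$
Then $\Delta\theta^{k-2}=\varepsilon^{k-2}$, $\ell\ge2$ and $kr\le\tau$. Moreover $\ell=\Theta(\ln\Delta)$ and $q=\Theta(\kappa)$. We fix an integer $d$ with
$$0\le d\le r/(4\ell).\tag{5}$$

### 4.1. A COUNTING LEMMA

DEFINITION 4.1. A *knot* is a pair $(S,W)$, where $S$ is a set of at most $r$ clauses of length $k$ and $\emptyset\ne W\subseteq V(S)$, such that

1. the bipartite incidence graph between $S$ and $W$ is connected;
2. at most $|S|/\ell$ variables of $W$ occur in only one clause of $S$.

An *item* is either a single clause, with value $1$, or a knot $(S,W)$, with value $|W|$. For $U\subseteq V$, let $\operatorname{val}(U)$ be the largest total value of a family of items whose clause sets are pairwise disjoint subsets of $\Phi[U]$.

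LEMMA 4.1. *Whp the following hold.*

(i) *$\operatorname{val}(U)<|U|-q$ whenever $\tau\le|U|\le3\tau$.*

(ii) *$|\Phi[W]|<|W|$ whenever $1\le|W|\le2\tau$.*

*Proof.* (i) Fix $U$ of size $u\in[\tau,3\tau]$ and put $\zeta=e^8/\theta$. Bound $\zeta^{\operatorname{val}(U)}$ by the sum of $\zeta^{\text{total value}}$ over all disjoint families present in $\Phi[U]$. Disjoint clause sets are present independently, so
$$\mathbb E\,\zeta^{\operatorname{val}(U)}\le\prod(1+p^s\zeta^v)\le\exp\Big(\sum p^s\zeta^v\Big).\tag{6}$$
Here the product and the sum run over all possible items with variables in $U$, with $s$ the number of clauses of the item and $v$ its value. We show that the sum is at most $\tau$.

The single clauses contribute at most $\Delta n(3\theta)^k\zeta=3^ke^8\varepsilon^{k-2}\tau\le\tau/2$.

Next consider the knots with $|S|=s$, $|W|=v$ and $i$ incidences between $S$ and $W$. Put $j=ks-i$ and $\gamma=i-v-s+1$. We have $v\le i\le ks$, and Definition 4.1 gives
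$$\gamma\ge0,\qquad i\ge2v-s/\ell.\tag{7}$$
To specify such a knot, choose $W$ and list the $s$ clauses. For each of the $ks$ positions, choose a sign, whether its variable lies in $W$, and the variable itself. This shows that there are at most $\binom uv4^{ks}v^iu^j/s!$ such knots.

We use $\binom uv\le(3e\theta n/v)^v$, $s!\ge(s/e)^s$ and $p\le k^k\Delta n^{1-k}$. With constants $A_0,A$ that do not depend on $\varepsilon$, the contribution of these knots is at most
$$A_0^s\,\Delta^s\theta^j\Big(\frac vn\Big)^{i-v}\Big(\frac ns\Big)^s\le A^s\Delta^s\theta^j\Big(\frac sn\Big)^{\gamma-1}\le A^s\Delta^s\,n\,\theta^{j+2\gamma}.$$
The last step uses $\gamma\ge0$ and $s/n\le\theta^2$. By (7),
$$j+2\gamma=(k-2)s+(i-2v)+2\ge(k-2)s-s/\ell+2.$$
Since $\theta^{-1/\ell}=e$, the contribution is at most $(eA\varepsilon^{k-2})^sr$. For each $s$ there are at most $(ks)^2$ pairs $(v,i)$. So for small $\varepsilon$ all knots together contribute at most $r/2\le\tau/2$.

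By (6) and Markov's inequality, $\operatorname{val}(U)\ge u-q$ has probability at most $e^\tau\zeta^{q-u}$. There are at most $(e/\theta)^u$ sets of size $u$. As $\theta^{-q}=e^\tau$ and $q\le u/2$, the probability that one of them violates (i) is at most
$$e^{u+2\tau-8(u-q)}\le e^{-u}.$$
The sum over $u\ge\tau$ tends to zero.

(ii) The probability that some set of $w\le2\tau$ variables contains $w$ clauses is at most
$$\binom nw\frac{(\Delta n(w/n)^k)^w}{w!}\le\Big(e^2\Big(\frac{\varepsilon w}{\tau}\Big)^{k-2}\Big)^w\le\frac w{4\tau}\,2^{1-w}.$$
The sum over $w$ is at most $1/\tau$. □

From here on we fix a formula $\Phi$ with properties (i) and (ii). Its randomness is not used again.

### 4.2. CLOSED SETS

Put $f(U)=|U|-|\Phi[U]|$. This function is submodular.

For $T\subseteq V$, the *$T$-derivable* sets form the smallest family of subsets of $\Phi$ with two properties. It contains the empty set and all singletons. With $S$ and $S'$ it also contains their symmetric difference $S\triangle S'$, provided that $|\operatorname{odd}(S\triangle S')\setminus T|\le2d$.

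DEFINITION 4.2. A set $T\subseteq V$ is *closed* if

(C1) $f(T\cup W)>f(T)$ for every nonempty $W\subseteq V\setminus T$ with $|W|\le2\tau$;

(C2) in case $d\ge k$, every $T$-derivable set $S$ with $\operatorname{odd}(S)\subseteq T$ is contained in $\Phi[T]$.

Submodularity gives $f(U)-f(U\cap T)\ge f(U\cup T)-f(T)$. Hence, if $T$ is closed and $|U\setminus T|\le2\tau$, then
$$f(U\cap T)\le f(U),\quad\text{with equality only if }U\subseteq T.\tag{8}$$

LEMMA 4.2. *The intersection of two closed sets is closed.*

*Proof.* Let $T=T_1\cap T_2$, and let $U=T\cup W$ with $W$ as in (C1). Applying (8) twice gives
$$f(U)\ge f(U\cap T_1)\ge f(U\cap T_1\cap T_2)=f(T).$$
At least one inequality is strict because $U\ne T$.

For (C2), a $T$-derivable set $S$ is both $T_1$-derivable and $T_2$-derivable. So $\operatorname{odd}(S)\subseteq T$ implies $S\subseteq\Phi[T_1]\cap\Phi[T_2]=\Phi[T]$. □

Since $V$ is closed, every $Q\subseteq V$ has a smallest closed superset $\operatorname{cl}(Q)$, and this set increases with $Q$. The key fact is that it stays small.

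LEMMA 4.3. *If $|Q|\le q$, then $|\operatorname{cl}(Q)|<\tau$.*

*Proof.* Start with $U=Q$. While $|U|<\tau$, perform one of the following steps, if possible.

(a) Add to $U$ a nonempty set $W\subseteq V\setminus U$ with $|W|\le2\tau$ and $f(U\cup W)\le f(U)$.

(b) Add to $U$ the set $W=V(S)\setminus U$, where $S\subseteq\Phi$ and $(S,W)$ is a knot.

Step (a) brings at least $|W|$ new clauses into $\Phi[U]$, and we record $|W|$ of them as items. In step (b) we record the knot, all of whose clauses are new in $\Phi[U]$. The recorded items have disjoint clause sets, so at all times
$$\operatorname{val}(U)\ge|U|-|Q|\ge|U|-q.$$
A step adds at most $2\tau$ variables. By Lemma 4.1(i), the size of $U$ therefore never reaches $\tau$, and the process ends at a set $U$ to which neither step applies. It remains to show that this set is closed. Condition (C1) is immediate.

Let $S\subseteq\Phi\setminus\Phi[U]$ with $|S|\le r$. No component of the incidence graph between $S$ and $V(S)\setminus U$ is a knot. Counting the variables of degree one in each component, we obtain
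$$|S|\le\ell\,|\operatorname{odd}(S)\setminus U|.\tag{9}$$

Now suppose $d\ge k$. We claim that every $U$-derivable set $S$ satisfies
$$|S\setminus\Phi[U]|\le\ell\,|\operatorname{odd}(S)\setminus U|\le2d\ell\le r/2.\tag{10}$$
The last two inequalities follow from the definition of derivability and from (5). Clauses of $\Phi[U]$ do not affect $\operatorname{odd}(S)\setminus U$, so the first inequality follows from (9) as soon as $|S\setminus\Phi[U]|\le r$. This holds for the empty set and for singletons. It also holds for the symmetric difference of two sets satisfying (10). The claim follows by induction, and it implies (C2). □

### 4.3. SAFE ASSIGNMENTS

DEFINITION 4.3. Let $|Q|\le q$. A *$Q$-safe* assignment is an assignment to $\operatorname{cl}(Q)$ that satisfies $\Phi[\operatorname{cl}(Q)]$.

If $Q'\subseteq Q$, a $Q$-safe assignment restricts to a $Q'$-safe one. To extend safe assignments we use matchings, as in [7].

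LEMMA 4.4. *An $\emptyset$-safe assignment exists. If $|Q|\le q-1$ and $x\notin\operatorname{cl}(Q)$, then every $Q$-safe assignment has a $(Q\cup\{x\})$-safe extension with either prescribed value of $x$.*

*Proof.* We start with the second statement. Put $T=\operatorname{cl}(Q)$ and $T'=\operatorname{cl}(Q\cup\{x\})$. Let $S$ be a nonempty subset of $\Phi[T']\setminus\Phi[T]$, and let $W=V(S)\setminus T$. Then $1\le|W|<\tau$, so (C1) gives
$$|S|\le|W|-1\le|W\setminus\{x\}|.$$
By Hall's theorem, the clauses of $\Phi[T']\setminus\Phi[T]$ can be matched to distinct variables of their own outside $T\cup\{x\}$. Set each matched variable so that it satisfies its clause. The other new variables, including $x$, can be set arbitrarily.

By Lemma 4.1(ii), the empty set satisfies (C1). So the same argument with $T=\emptyset$ and $T'=\operatorname{cl}(\emptyset)$ proves the first statement. □

## 5. The Relaxations at Safe Assignments

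In this section $|Q|\le q-1$, $T=\operatorname{cl}(Q)$, and $\rho$ is a $Q$-safe assignment.

### 5.1. QUADRATIC CLAUSE MODELS

We satisfy each 2-clause by forcing its literals to have opposite values. This ties variables together and may turn longer clauses into 2-clauses, so the step has to be repeated. Parity constraints were used in a related way by Feige and Ofek [10] for the $\vartheta$-function.

LEMMA 5.1. *The formula $\Phi|\rho$ is quadratically feasible.*

*Proof.* We maintain a partition of $V\setminus T$ into blocks, with an assignment $\xi_B$ to each block $B$, such that

1. $|B|<\tau$;
2. $\Phi[T\cup B]\setminus\Phi[T]$ has exactly $|B|-1$ clauses;
3. each of these clauses is satisfied by both $\xi_B$ and $-\xi_B$.

By (C1), the partition into singletons has these properties.

Suppose that a clause $C\in\Phi$ meets exactly two blocks, $B_1$ and $B_2$. Choose one literal of $C$ in each. Replacing $\xi_{B_2}$ by its negative if necessary, we may assume that these two literals have opposite values. Merge the blocks and their assignments into $B$ and $\xi_B$.

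Together with $C$, the clauses belonging to $B_1$ and $B_2$ give $|B|-1$ clauses of $\Phi[T\cup B]\setminus\Phi[T]$. Since $|B|<2\tau$, condition (C1) shows that there are no others. So properties 2 and 3 hold, and $f(T\cup B)=f(T)+1$.

For property 1, pick $x\in B$ and put $T'=\operatorname{cl}(Q\cup\{x\})$. If $B\not\subseteq T'$, then (8) gives
$$f(T\cup(B\cap T'))<f(T\cup B)=f(T)+1.$$
This contradicts (C1) for $T$, because $B\cap T'$ contains $x$. Thus $B\subseteq T'$, and $|B|<\tau$ by Lemma 4.3.

When no further merge is possible, assign $\sigma_B\xi_B$ to each block $B$, where the $\sigma_B$ are independent uniform signs. Let $g$ be a quadratic model of a clause of $\Phi|\rho$. As $\rho$ is safe, this clause is nonempty, so it meets either one block or at least three.

In the first case the clause is always satisfied, and $\mathbb E\,g\le0$. In the second case, choose three of its literals in different blocks, and condition on an odd number of them being true. Then the clause is satisfied, so the conditional expectation of $g$ is nonpositive. The conditioning only fixes a product of three of the signs. It therefore leaves the joint distribution of any two signs unchanged, and hence also $\mathbb E\,g$. □

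### 5.2. SUM-OF-SQUARES RELAXATIONS

Condition (C2) allows us to apply the construction of Grigoriev [11] and Schoenebeck [17]. We include the argument for completeness.

LEMMA 5.2. *If $d\ge k$, then $\Phi|\rho$ is feasible at level $d$.*

*Proof.* Put $\chi_C=1$ for $C\in\Phi[T]$, and
$$\chi_C=-\prod_{i\in V(C)\setminus T}(-a_{Ci}x_i)$$
for the other clauses of $\Phi$. For $S\subseteq\Phi$, the product $\chi_S=\prod_{C\in S}\chi_C$ is a signed monomial on the variables $\operatorname{odd}(S)\setminus T$. Moreover $\chi_S\chi_{S'}=\chi_{S\triangle S'}$.

Let $G$ be the set of all $\chi_S$ with $S$ $T$-derivable. It contains $1$ and every $\chi_C$. It contains the product of two of its members whenever that product has degree at most $2d$. By (C2) it does not contain $-1$, so it never contains both a monomial and its negative.

For a monomial $\mu$ of degree at most $2d$, put $L(\mu)=1$ if $\mu\in G$, $L(\mu)=-1$ if $-\mu\in G$, and $L(\mu)=0$ otherwise. Extend $L$ linearly. Then $L(1)=1$, and
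$$L(\chi\mu)=L(\mu)\quad\text{if }\chi\in G\text{ and both }\mu\text{ and }\chi\mu\text{ have degree at most }2d.\tag{11}$$

On monomials of degree at most $d$, the relation $L(\mu\nu)\ne0$ is an equivalence relation. Within the class of $\mu_0$ we have $L(\mu\nu)=L(\mu\mu_0)L(\nu\mu_0)$. So the matrix $(L(\mu\nu))$ is block diagonal with positive semidefinite blocks of rank one. Hence $L(g^2)\ge0$ for $\deg g\le d$.

Finally, let $C'\in\Phi|\rho$ be what remains of a clause $C\in\Phi$. Then $C\notin\Phi[T]$, and $\chi_C=-1$ wherever $C'$ is false. Thus $\chi_C\varphi_{C'}=-\varphi_{C'}$. If $h$ is a monomial of degree at most $2d-|C'|$, then (11) applies with $\chi=\chi_C$ to each monomial of $\varphi_{C'}h$. Therefore
$$L(\varphi_{C'}h)=L(\chi_C\varphi_{C'}h)=-L(\varphi_{C'}h),$$
and this value is zero. □

Together with Lemma 2.1, the two lemmas give the following.

COROLLARY 5.1. *If $|Q|\le q-1$, then no restriction of a $Q$-safe assignment is $d$-refuted.*

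## 6. The Size of the Search

### 6.1. BRANCHING TREES

We can now prove the main theorem. The last step is the delayer argument of Pudlák and Impagliazzo [15].

THEOREM 6.1. *For every $k\ge3$ there are constants $\Delta_0,c_1,c_2>0$ with the following property. Let $\Delta$ satisfy (1), and let $d$ be an integer with $0\le d\le c_1\lambda^2n/\ln\Delta$. Then whp*
$$2^{c_1\lambda n/\ln\Delta}\le\operatorname{size}_d(\Phi)\le\operatorname{size}_{\rm gap}(\Phi)\le\operatorname{size}(\Phi)\le2^{c_2\lambda n/\ln\Delta}.$$

*Proof.* By (3) and Theorem 3.1, only the first inequality remains. For small $c_1$, condition (5) holds. Put $q_0=\lfloor q\rfloor-1$, and consider a tree whose leaves are all $d$-refuted.

Suppose that the assignment at a node is a restriction of a $Q$-safe assignment $\rho$, where $|Q|\le q_0$. We show by induction on the height that the subtree at this node has at least $2^{q_0-|Q|}$ leaves.

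This is trivial if $|Q|=q_0$, so let $|Q|<q_0$. By Corollary 5.1 the node is not a leaf. Let $x$ be its branching variable. If $x\in\operatorname{cl}(Q)$, apply the induction hypothesis to the child that agrees with $\rho$, keeping $Q$. Otherwise Lemma 4.4 lets us apply it to both children with $Q\cup\{x\}$, and each contributes at least $2^{q_0-|Q|-1}$ leaves.

At the root we may take $Q=\emptyset$. This gives at least $2^{q_0}=2^{\Omega(\kappa)}$ leaves. □

The choice $d=0$ is always allowed. So the statement about the gap and the quadratic clause models holds throughout the range (1), including densities at which a fixed level of the hierarchy already refutes $\Phi$.

EXAMPLE. Let $k=3$ and $\Delta=n^\alpha$, with $0<\alpha<1/2$ fixed. At level $n^{1-2\alpha}(\ln n)^{O(1)}$ the root is refuted [2, 16], so one leaf suffices. At every level up to $c_1n^{1-2\alpha}/\ln n$, the smallest tree has $2^{\Theta(n^{1-\alpha}/\ln n)}$ leaves, just as it has without any relaxation.

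### 6.2. CLAUSE LEARNING

A solver may also store the outcome of a relaxation as a clause and reuse it. Call a clause a *$d$-axiom* if the partial assignment that falsifies exactly its literals is $d$-refuted. Every clause of $\Phi$ is a $d$-axiom. A *$d$-refutation* is a sequence of clauses, ending in the empty clause, in which each clause is a $d$-axiom or a resolvent of two earlier clauses.

We adapt the restriction and width method for resolution [6, 8].

THEOREM 6.2. *Under the assumptions of Theorem 6.1, whp every $d$-refutation of $\Phi$ has at least $2^{\Omega(\lambda^2n/\ln^2\Delta)}$ clauses.*

*Proof.* Put $w=\lfloor q/2\rfloor-1=\Theta(\kappa)$, and suppose that a $d$-refutation has fewer than $e^{w^2/(2n)}$ clauses.

Start with $Q=\emptyset$ and an $\emptyset$-safe assignment, and repeat the following $w$ times. Draw one of the $2n$ literals uniformly. If its variable lies outside $\operatorname{cl}(Q)$, add the variable to $Q$ and use Lemma 4.4 to extend the assignment so that the literal is true. Call the result $(Q_0,\rho_0)$.

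For a clause $K$, put $W_K=V(K)\setminus\operatorname{cl}(Q_0)$. Suppose that $\rho_0$ does not satisfy $K$ and that $|W_K|\ge w$. Then in every round $K$ had at least $w$ unassigned literals, and none of them was drawn. This has probability at most $(1-w/(2n))^w\le e^{-w^2/(2n)}$. So we can fix an outcome such that $|W_K|<w$ for every clause $K$ of the refutation that $\rho_0$ does not satisfy.

Call such a clause $K$ *exposed* if it is falsified by a $(Q_0\cup W_K)$-safe extension of $\rho_0$. The empty clause is exposed. Let $K$ be the first exposed clause of the refutation. Since $|Q_0\cup W_K|<2w\le q-2$, Corollary 5.1 shows that $K$ is not a $d$-axiom. So it is a resolvent, on a variable $x$ say.

Extend the assignment that exposes $K$ to a $(Q_0\cup W_K\cup\{x\})$-safe one, using Lemma 4.4 if $x$ is still free. This assignment falsifies one of the two premises, say $K'$. In particular $\rho_0$ does not satisfy $K'$. As $W_{K'}\subseteq W_K\cup\{x\}$, we may restrict the assignment to $\operatorname{cl}(Q_0\cup W_{K'})$, which contains both $V(K')$ and $\operatorname{cl}(Q_0)$. This shows that $K'$ is exposed, contradicting the choice of $K$. □

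## 7. Remarks and Further Research

Theorem 6.1 determines the exponent up to a constant factor. It does not exclude that the gap improves this constant, which could matter in practice. Nor does it address densities near the satisfiability threshold. It would be interesting to find the optimal constants, with and without the gap, as $\Delta\to\infty$.

A polylogarithmic range of levels remains between those covered by Theorem 6.1 and those that refute the root by [2, 16]. We do not know how the size of the tree falls within this range. For recent work on the degree needed for random parity constraints, see [20].

The exponent in Theorem 6.2 is smaller than the one for trees, and we do not know whether it is sharp. Finally, our trees branch on single variables. Branching on linear inequalities, or rounding cuts at the nodes, is not covered by the argument.

## References

1. Alekhnovich, M. and Razborov, A. A.: Lower bounds for polynomial calculus: non-binomial case, in *Proc. 42nd Symposium on Foundations of Computer Science*, 2001.
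2. Allen, S. R., O'Donnell, R., and Witmer, D.: How to refute a random CSP, in *Proc. 56th Symposium on Foundations of Computer Science*, 2015.
3. Anjos, M. F.: On semidefinite programming relaxations for the satisfiability problem, *Math. Methods Oper. Res.* **60** (2004), 349–367.
4. Aspvall, B., Plass, M. F., and Tarjan, R. E.: A linear-time algorithm for testing the truth of certain quantified Boolean formulas, *Inform. Process. Lett.* **8** (1979), 121–123.
5. Atserias, A. and Hakoniemi, T.: Size-degree trade-offs for sums-of-squares and Positivstellensatz proofs, in *Proc. 34th Computational Complexity Conference*, 2019.
6. Beame, P., Karp, R., Pitassi, T., and Saks, M.: The efficiency of resolution and Davis–Putnam procedures, *SIAM J. Comput.* **31** (2002), 1048–1075.
7. Ben-Sasson, E. and Galesi, N.: Space complexity of random formulae in resolution, *Random Structures Algorithms* **23** (2003), 92–109.
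8. Ben-Sasson, E. and Wigderson, A.: Short proofs are narrow – resolution made simple, *J. ACM* **48** (2001), 149–169.
9. de Klerk, E., van Maaren, H., and Warners, J. P.: Relaxations of the satisfiability problem using semidefinite programming, *J. Automated Reasoning* **24** (2000), 37–65.
10. Feige, U. and Ofek, E.: Random 3CNF formulas elude the Lovász theta function, arXiv:cs/0603084, 2006.
11. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoret. Comput. Sci.* **259** (2001), 613–622.
12. Karloff, H. and Zwick, U.: A 7/8-approximation algorithm for MAX 3SAT?, in *Proc. 38th Symposium on Foundations of Computer Science*, 1997, pp. 406–415.
13. Kothari, P. K., Mori, R., O'Donnell, R., and Witmer, D.: Sum of squares lower bounds for refuting any CSP, in *Proc. 49th Symposium on Theory of Computing*, 2017; arXiv:1701.04521.
14. Li, C. M. and Anbulagan: Heuristics based on unit propagation for satisfiability problems, in *Proc. 15th International Joint Conference on Artificial Intelligence*, 1997.
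15. Pudlák, P. and Impagliazzo, R.: A lower bound for DLL algorithms for $k$-SAT, in *Proc. 11th Symposium on Discrete Algorithms*, 2000.
16. Raghavendra, P., Rao, S., and Schramm, T.: Strongly refuting random CSPs below the spectral threshold, in *Proc. 49th Symposium on Theory of Computing*, 2017.
17. Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs, in *Proc. 49th Symposium on Foundations of Computer Science*, 2008.
18. Sinjorgo, L. and Sotirov, R.: On solving the MAX-SAT using sum of squares, arXiv:2302.06931, 2023.
19. Soltanalian, M.: From NP-hardness to exact tractability through sample abundance, arXiv:2611.34734, 2026.
20. The sum-of-squares degree of random $k$-XOR, preprint, arXiv:2612.32897, 2026.
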